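# Validating Causal Inference Models at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of individualized treatment effects cannot be scored against labels, because half of every label is counterfactual. Its mean squared error must itself be estimated, and the better the model, the smaller the quantity to be measured. *How accurately can the error of a causal inference model be estimated?*

We determine the minimax exponent for all Hölder smoothness levels of the outcomes, propensity score and treatment effect, as a function of the size of the error itself. Nothing is assumed about the feature distribution. One estimator attains the rate up to logarithms without knowing how good the model is. Besides a linear and a quadratic term, the rate has a third term that dominates for some moderately good models. We also prove efficiency for errors that shrink with the sample size, under conditions whose exponents cannot be improved.

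## 1. Introduction

Choosing among causal inference models requires an estimate of each model's *precision of estimating heterogeneous effects* (PEHE), the mean squared distance $\ell$ between its predictions and the true conditional effects. Alaa & van der Schaar (2019) proposed correcting a plug-in estimate with $m$ orders of influence functions. For $\alpha$-smooth outcome regressions in $d$ dimensions, their Theorem 1 states the error bound

$$n^{-1/2}\vee n^{-\alpha(m+1)/(2\alpha+d)},$$

and hence efficiency at every smoothness level once $m$ is large.

This leaves two problems. First, the bound cannot hold uniformly over Hölder classes of low smoothness, as classical lower bounds already indicate (Bickel & Ritov, 1988; Robins et al., 2009). Second, it ignores the size of $\ell$. An error of $n^{-1/2}$ says little about a model whose PEHE is below $n^{-1/2}$.

In this paper, we replace the bound with one that is optimal in exponent. For a model with root-PEHE $\delta$, it has the form

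$$R_n(\delta)=\underbrace{\rho^2}_{\text{resolution limit}}+\underbrace{\delta\lambda}_{\text{linear term}}+\underbrace{\delta\,\xi(\delta)}_{\text{cross term}}.$$

Theorem 1 gives matching upper and lower bounds. It covers the model of Alaa & van der Schaar and also allows the effect to be smoother than the outcomes, which is where the cross term arises. Theorem 2 gives efficiency at the scale $\sqrt{\ell/n}$.

### Related Work

Gao (2025) analyzes the efficient one-step estimator of the PEHE, assuming a positive error and sufficiently accurate nuisance estimates. Guo & Gao (2025) study selection through differences of errors. Hines et al. (2022) and Sanchez-Becerra (2023) treat the related variance of the conditional effect and discuss its degeneracy near zero. These works do not give the minimax rate at low smoothness. The higher-order theory of Robins et al. (2008) reaches low smoothness by assuming a smooth feature density.

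Minimax rates for the effect function itself are due to Kennedy et al. (2024) and Liu & Neykov (2026), under conditions on the design. The closest work on rough designs assumes a density bounded above and below. Dobriban et al. (2026) and Aronow & Lopatto (2026) estimate a constant variance from polynomially corrected close pairs, and the latter identify the minimax exponent. Hou & Li (2026) identify it for the effect at a point.

We borrow the close-pair idea from these three papers, and the trade-off (1) below is implicit in their rates. Our Lemma 5 adapts the lower-bound strategy of Aronow & Lopatto, which combines cardinal interpolation, separable representations and signed corrections to a prior. The PEHE raises further difficulties. It is quadratic in the effect, and it integrates against an unknown distribution that close pairs do not follow. We also allow that distribution to be singular.

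## 2. Problem Setup

### 2.1. Observational Data and Causal Effects

■ **The model.** We observe $n$ independent copies of $Z=(X,W,Y)\in[0,1]^d\times\{0,1\}\times[-1,1]$. Write

$$\mu_w(x)=\mathbb E[Y\mid X=x,W=w],\qquad \pi_w(x)=\mathbb P(W=w\mid X=x),\qquad \pi=\pi_1 .$$

Under unconfoundedness, $T=\mu_1-\mu_0$ is the conditional average treatment effect.

Let $\|\cdot\|_\nu$ be the Hölder norm, with $\lceil\nu\rceil-1$ derivatives. Fix $L\ge1$ and $\epsilon\in(0,1/2)$. The class $\mathcal P$ consists of all laws with

$$\|\mu_0\|_{\alpha_0},\ \|\mu_1\|_{\alpha_1},\ \|\pi\|_\beta,\ \|T\|_\gamma\le L,\qquad \epsilon\le\pi\le1-\epsilon .$$

The law of $X$ is arbitrary. All exponents are positive, and $\alpha=\alpha_0\wedge\alpha_1$. We allow either $\gamma=\alpha$, which is the setting of Alaa & van der Schaar, or $\alpha_0=\alpha_1<\gamma$.

■ **The target.** The model under validation was trained on separate data. We therefore treat its prediction $\widehat T$ as a fixed measurable function with $|\widehat T|\le2$. Its PEHE is $\ell=\mathbb E[D(X)^2]\le16$, where $D=T-\widehat T$.

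### 2.2. Rates of Validation

Put $s=\alpha+\beta$ and $\kappa=(\alpha\wedge1)+(\beta\wedge1)$. The effective number of observations with confounding bias at most $b$ will be

$$M(b)=n\wedge n^{1+s/\kappa}\,b^{d/\kappa}.\tag{1}$$

Thus $M(b)=n$ exactly when $b\ge n^{-s/d}$. The solution of $b=M(b)^{-e}$ is

$$\varrho(e)=n^{-e}\vee n^{-e(s+\kappa)/(\kappa+de)}.$$

Set $\rho=\varrho\big(\tfrac{2\gamma}{4\gamma+d}\wedge\tfrac\gamma d\big)$, and define $\lambda$ and $\xi$ as follows.

| Regime | $\lambda$ | $\xi(\delta)$ |
|---|---|---|
| Mild: $s\ge\gamma\wedge\frac d2$ | $n^{-1/2}\vee n^{-s/d}$ | $0$ |
| Rough: $s<\gamma\wedge\frac d2$ | $\varrho(\frac12\wedge\frac\gamma d)$ | $(n^{2+s/\kappa}\delta^{2+d/\gamma})^{-\kappa/(2\kappa+d)}$ |

Finally, let $R_n(\delta)=\rho^2+\delta\lambda+\delta\xi(\delta)$. For $\delta\ge\rho$, the definitions give

$$\rho^{4+d/\gamma}M(\rho)^2\ge1,\qquad n^{-1/2}\le\lambda\le\rho,\qquad \xi(\delta)\le\rho,\qquad R_n(\delta)\le3\delta\rho .\tag{2}$$

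## 3. Model Validation via Matched Pseudo-Outcomes

We reserve $\lfloor n/\log n\rfloor$ auxiliary observations and divide them into polylogarithmically many equal folds. The other $n_0$ observations are *targets*, with empirical inner product $\langle\cdot,\cdot\rangle_n$. The procedure has three steps.

1. **Plug-in estimation.** Fit local nuisance estimates that are noisy but nearly unbiased.
2. **Unplugging.** Form pseudo-outcomes from single subjects and close pairs, and transfer them to the targets.
3. **Validation.** Multiply independent effect estimates across accuracy levels.

### 3.1. Step 1: Local Plug-in Estimation

■ **Interpolation.** Let $\phi(x)\in\mathbb R^q$ list the monomials of degree at most $\lceil\beta\vee\gamma\rceil$. A *spanner* of a finite family of vectors is a linearly independent subfamily $S$ such that the whole family lies in

$$\mathcal K_S=\Big\{\sum_{v\in S}c_vv:\ |c_v|\le1\Big\}.$$

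By Cramer's rule, a basis of maximal volume is a spanner (Awerbuch & Kleinberg, 2008). Suppose $S$ is a spanner of some vectors $\phi(X_j)$ and $\phi(x)=\sum_{j\in S}c_j(x)\phi(X_j)\in\mathcal K_S$. The *interpolant* of responses $y_j$ at $x$ is then $\sum_jc_j(x)y_j$.

■ **The tree.** Give each point an independent uniform mark in $[0,1]$. The tree $\mathcal T(r)$ splits $[0,1]^d$ into dyadic cubes down to side $r$. It then bisects the mark interval until its length is at most $1/n$. The *size* of a node is the side of its cube.

Take a dyadic $r_0\asymp n^{-1/d}$. In each node of $\mathcal T(r_0)$ we fit the following, using a separate fold for each interpolant and each depth.

- $\hat\mu_w$ is the interpolant of $Y$ among subjects with $W=w$.
- $\hat\pi$ is the interpolant of $W$.
- $\hat a_w=\sum_{l=0}^{\lceil\log^2n\rceil}\prod_{j=1}^l(1-\hat\pi_{w,j})$ estimates $a_w=1/\pi_w$. Each $\hat\pi_{w,j}$ averages $\lceil(4q/\epsilon)^2\rceil$ interpolants of $1\{W=w\}$.

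A node *covers* one of its marked points if $\phi(x)\in\mathcal K_S$ for all of the node's spanners. Its *tile* is the set of points for which it is the deepest covering node. These points use its estimates. Tiles of size above $1/\log n$ are discarded.

### 3.2. Step 2: Unplugged Effect Estimates

A single subject in a tile yields the doubly robust pseudo-outcome (Robins et al., 1994)

$$U=\hat\mu_1(X)-\hat\mu_0(X)+(2W-1)\,\hat a_W(X)\{Y-\hat\mu_W(X)\}.\tag{3}$$

As in Newey & Robins (2018), its nuisance estimates come from different folds.

■ **Close pairs.** Cut a tile of size $r$ into *$t$-pieces* by recording which interval of the grid $t\mathbb Z$ contains each coordinate of $x/r$ and each interpolation coefficient $c_j(x)$. A treated subject $(x,Y)$ and a control $(x',Y')$ in the same piece yield

$$U=\tfrac12\sum_{y\in(x,x')}(\hat\mu_1-\hat\mu_0)(y)+\tfrac12\hat A(x,x')\{Y-\hat\mu_1(x)-Y'+\hat\mu_0(x')\},\tag{4}$$

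where

$$\hat A(x,x')=2+1\{\beta>1\}\{\hat\pi(x')-\hat\pi(x)\}\,\hat a_1(x)\hat a_0(x').$$

Fix an accuracy $b$ and put $m=M(b)$. Take a dyadic $t_0\le 1$ with $t_0^d\asymp m/n$, choosing $t_0=1$ if $m=n$.

For each dyadic $t\in[t_0,1)$, draw a sample from a fresh fold. Its size is Poisson, with mean half the size of the fold. In every $t$-piece containing at least two subjects, choose two at random and keep the pair if their treatments differ. For $t=1$, apply (3) to a fresh fold, regarding a single subject as a pair with $x=x'$.

■ **Transfer.** Pseudo-outcome $p$ has endpoints $x_p,x_p'$, tile size $r_p$ and level $t_p$. For a matrix $\Gamma$ mapping pseudo-outcomes to targets, let

$$\operatorname{bias}(\Gamma)=\sup\Big\{\big\|f-\Gamma\big(\tfrac12f(x_p)+\tfrac12f(x_p')+e_p\big)_p\big\|_n:\ \|f\|_\gamma\le1,\ |e_p|\le t_p^\kappa r_p^s\Big\}.$$

Choose $\Gamma$ to minimize $\operatorname{bias}(\Gamma)^2/b^2+(m/n)\|\Gamma\|_{\rm op}^2$. Let $\Pi_b$ be the empirical orthogonal projection onto piecewise polynomials of degree $\lceil\gamma\rceil$ on a grid of side $\asymp b^{1/\gamma}$. Our effect estimate is $F_b=\Pi_b\Gamma U$.

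### 3.3. Step 3: Combining Accuracy Levels

Suppose first that $\ell\le\delta^2$ for a known $\delta\in[\rho,4]$. Every estimate below repeats the preceding steps on its own folds. Primes denote independent copies.

In the mild regime, let $U^0$ be the targets' own pseudo-outcomes (3), set to zero outside the tiles. Take

$$\hat\ell_\delta=\langle F_\rho+F'_\rho-2\widehat T,\ U^0-\widehat T\rangle_n-\langle F_\rho-\widehat T,\ F'_\rho-\widehat T\rangle_n .\tag{5}$$

In the rough regime, use the levels $b_j=2^{-j}\delta\ge\lambda$, $j\ge1$. Put $\Delta_1=F_{b_1}-\widehat T$ and $\Delta_j=F_{b_j}-F_{b_{j-1}}$ for $j\ge2$. Take

$$\hat\ell_\delta=\sum_{i,j:\ b_ib_j\ge R_n(\delta)}\langle\Delta_i,\Delta'_j\rangle_n .\tag{6}$$

Robins et al. (2008) use a similar hyperbolic truncation for higher-order kernels.

To dispense with $\delta$, try $\delta=4,2,1,\dots$ and stop as soon as $\hat\ell_\delta>\delta^2/8$ or $\delta<48\Lambda\rho$. Here $\Lambda$ is a sufficiently large fixed power of $\log n$. The output $\hat\ell$ is the last estimate computed.

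### 3.4. Optimality

All proofs are in the Appendix.

**Theorem 1.** *There are $c,C>0$, depending only on the constants defining $\mathcal P$, with the following properties.*

**(Upper bound)** *For all large $n$, every $\mathbb P\in\mathcal P$ and every $\widehat T$,*

$$\mathbb P\Big(|\hat\ell-\ell|\le(\log n)^C\,R_n(\sqrt\ell\vee\rho)\Big)\ge1-\frac1{\log n}.$$

**(Lower bound)** *Fix $\eta>0$. For all large $n$, every $\delta\in[\rho,4]$ and every $\widehat T$ with $\|\widehat T\|_\gamma\le c$,*

$$\inf_{\tilde\ell}\ \sup_{\mathbb P\in\mathcal P:\ \ell\le\delta^2}\mathbb P\Big(|\tilde\ell-\ell|\ge n^{-\eta}R_n(\delta)\Big)\ge\frac13,$$

*where the infimum is over all estimators.* □

The upper bound allows an arbitrary black-box prediction. The lower bound already holds for $\widehat T=0$, and for estimators that are told $\delta$. Since $R_n(\rho)\asymp\rho^2$, the quantity $\rho$ is, in exponent, the smallest root-PEHE that can be measured.

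## 4. Efficiency for Shrinking Errors

The nonparametric efficient influence function of the PEHE is (Gao, 2025)

$$\dot\ell(Z)=D(X)^2-\ell+2D(X)\,\frac{2W-1}{\pi_W(X)}\{Y-\mu_W(X)\}.$$

Its variance $\sigma^2$ is $O(\ell)$. For a good model, a remainder of order $o_{\mathbb P}(n^{-1/2})$ therefore need not be negligible.

**Theorem 2.** *Let $\alpha+\beta>d/2$, $\gamma>d/4$ and $\eta\in(0,1)$. There is an estimator $\hat\ell^*$ such that, along every sequence of laws in $\mathcal P$ and predictions $\widehat T$ with $\ell\ge n^{\eta-(4\gamma-d)/(4\gamma+d)}$,*

$$\hat\ell^*-\ell=\frac1n\sum_{i=1}^n\dot\ell(Z_i)+o_{\mathbb P}\big(\sqrt{\ell/n}\big).$$

*If also $\operatorname{Var}(Y\mid X,W)$ is bounded away from zero, then $\sqrt n(\hat\ell^*-\ell)/\sigma\xrightarrow{d}\mathcal N(0,1)$.* □

None of the three exponents can be improved. By Theorem 1, the minimax error exceeds $\delta/\sqrt n$ by a power of $n$ if $\alpha+\beta<d/2$, if $\gamma<d/4$, or if $\rho^2\le\delta^2\le n^{-\eta-(4\gamma-d)/(4\gamma+d)}$.

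## 5. Two Case Studies

### 5.1. The Model of Alaa & van der Schaar

When $\gamma=\alpha$, the regime is mild and

$$R_n(\delta)\asymp n^{-\frac{4\alpha}{4\alpha+d}}+n^{-\frac{2\alpha}d}+\delta\Big(n^{-\frac12}+n^{-\frac{\alpha+\beta}d}\Big).$$

The smoothness of the propensity score, which is absent from their rate, does matter. On the other hand, consider a model trained to the regression rate $\delta=n^{-\alpha/(2\alpha+d)}$. Then $\rho/\delta$ vanishes polynomially, so its PEHE is estimated with vanishing relative error at every smoothness level.

### 5.2. A Smooth Effect under Rough Confounding

Take $d=6$ and $\alpha=\beta=1$. If $\gamma=1$, the rate is $n^{-1/3}$. If $\gamma=3$, then $\rho=n^{-1/3}$ and

$$R_n(\delta)\asymp\begin{cases}n^{-3/5}\,\delta^{1/5},& n^{-1/3}\le\delta\le n^{-1/4},\\[2pt] n^{-2/5}\,\delta,& n^{-1/4}\le\delta\le4 .\end{cases}$$

Inside the first range, the cross term is polynomially larger than both other terms. There the full sample gives a biased indication of where the model errs, and the rarer close pairs measure by how much.

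■ **Limitations.** The bounds match in exponent only. The procedure uses the constants defining $\mathcal P$ and is designed for analysis rather than computation. The lower bound uses feature distributions with gaps or atoms, and is not claimed for densities bounded above and below.

## Appendix

We write $A\lesssim B$ for $A\le C(\log n)^CB$. The symbols $O$ and $\asymp$ hide constants only. "Whp" means that the failure probability is smaller than every power of $1/n$. The Poisson samples fit in their folds whp.

The *design* $\mathcal D$ consists of all features, marks and external randomization, the treatments in the folds used for $\hat\mu_w$, and the indicators that the selected pairs have different treatments. It determines the tiles and $\Gamma$. In Appendices A–C, bars, variances and covariances refer to the conditional law given $\mathcal D$.

We use two facts repeatedly. First, by Bernstein's inequality, the empirical mean of a fixed function $0\le f\le C$ over the targets or over a fold is whp $\lesssim\mathbb Ef+1/n$. Second, independent vectors $F,F'$ with covariances $\Sigma,\Sigma'$ satisfy

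$$n_0^2\operatorname{Var}\langle F,F'\rangle_n=\bar F^\top\Sigma'\bar F+\bar F'^\top\Sigma\bar F'+\operatorname{tr}(\Sigma\Sigma').\tag{7}$$

### A. Analysis of Steps 1 and 2

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^q$ be independent with laws $Q_j$, where $N\le n^{O(1)}$. Whp, every spanner $S$ satisfies $\sum_jQ_j(\mathcal K_S^c)\le q+\log^2n$.*

*Proof.* This is the sample compression argument of Littlestone & Warmuth (1986). Fix at most $q$ indices $S$ and condition on their vectors. If the inequality fails, the other vectors all lie in $\mathcal K_S$ with probability at most $e^{-\log^2n}$. Take a union bound over $S$. □

We also use a **tiling principle**. Suppose every leaf, and the uncovered part of every node, has mass at most $\varepsilon$. Then every tile has mass at most $2^d\varepsilon$, because the tile of an internal node consists of points uncovered in its children. Unassigned points are uncovered at the root, so they have mass at most $\varepsilon$.

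**Lemma 2.** *Whp the following hold.*

*(a) Each tile has mass $\lesssim1/n$, and so does the complement of the retained tiles. There are $O(r^{-d})$ nonempty tiles of size $r$. Each has $\lesssim t^{-d}$ nonempty $t$-pieces.*

*(b) Let $(e,\nu)$ be $(\mu_w-\bar\mu_w,\alpha)$, $(\bar\pi-\pi,\beta)$ or $(\pi_w\bar a_w-1,\beta)$. On a retained tile of size $r$, for $x,x'$ in one $t$-piece with $n^{-2}\le t\le 1$,*

$$|e(x)|=O(r^\nu),\qquad |e(x)-e(x')|=O(t^{\nu\wedge1}r^\nu).$$

*Moreover, $|\hat\mu_w|,|\hat\pi|\le q$, and $\hat a_w$ has bounded conditional second moment.*

*Proof.* (a) Apply Lemma 1 to $\phi(X_j)$ times the indicator that observation $j$ is eligible for the spanner in question. By overlap, the uncovered part of each node has mass $\lesssim1/n$, so the tiling principle applies.

There are at most $r^{-d}$ nodes of size $r>r_0$. There are also at most $n\asymp r_0^{-d}$ nonempty tiles, because their spanners are nonempty and disjoint. The discarded tiles therefore have total mass $\lesssim1/n$.

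Each $c_j$ is the restriction of a linear function of $\phi(x)$. A piece is thus determined by the signs of $\lesssim1/t$ polynomials of bounded degree. Any $N\ge d$ real polynomials of degree at most $k$ in $d$ variables realize at most $(8ekN/d)^d$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995). This bounds the number of pieces.

(b) Interpolants reproduce polynomials. The bias of an interpolant is therefore $\sum_jc_j(x)h(X_j)-h(x)$, where $h$ is a Taylor remainder on the cube. We have $|h|=O(r^\nu)$, $|h(x)-h(x')|=O(t^{\nu\wedge1}r^\nu)$ and $|c_j(x)-c_j(x')|\le t$. This proves both bounds for every interpolant.

For large $n$ it follows that $\bar\pi_{w,j}\in[\epsilon/2,1]$. Since $\hat\pi_{w,j}$ has standard deviation at most $\epsilon/4$, the $L^2$ norm of $1-\hat\pi_{w,j}$ is at most $1-\epsilon/4$. By independence, the $L^2$ norm of $\hat a_w$ is at most $4/\epsilon$.

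Finally, $\bar a_w=\Phi((\bar\pi_{w,j})_j)$, where $\Phi(p)=\sum_l\prod_{j\le l}(1-p_j)$. When all $p_j\in[\epsilon/2,1]$, the absolute first and second partial derivatives of $\Phi$ have bounded sums. Also $|\pi_w(x)-\pi_w(x')|=O(t^{\beta\wedge1})$. Hence $\bar a_w-\Phi(\pi_w,\dots,\pi_w)$ inherits both bounds. The truncation error $\Phi(\pi_w,\dots,\pi_w)-1/\pi_w$ is smaller than every power of $1/n$, and multiplication by $\pi_w$ preserves the bounds. □

**Lemma 3.** *Whp, $\bar U_p=\frac12\{T(x_p)+T(x'_p)\}+O(t_p^\kappa r_p^s)$ for all $p$, and $\|\operatorname{Cov}U\|_{\rm op}\lesssim1$.*

*Proof.* Put $d_w=\mu_w-\bar\mu_w$ and $e_w=\pi_w\bar a_w-1$. The bias of (3) is $e_1d_1-e_0d_0=O(r^s)$.

For a pair, let $z=\pi_1(x)\pi_0(x')+\pi_1(x')\pi_0(x)\ge\epsilon$. The subject at $x$ is the treated one with conditional probability $\pi_1(x)\pi_0(x')/z$. This probability times $\bar A(x,x')$ equals $1+\zeta$, where

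$$z\zeta=\pi(x)-\pi(x')+1\{\beta>1\}\{\bar\pi(x')-\bar\pi(x)\}\{1+e_1(x)\}\{1+e_0(x')\}.$$

Define $\zeta'$ by exchanging $x$ and $x'$. The bias of (4) is

$$\tfrac12\zeta\{d_1(x)-d_0(x')\}+\tfrac12\zeta'\{d_1(x')-d_0(x)\}=O\big(|\zeta|\,t^{\alpha\wedge1}r^\alpha+|\zeta+\zeta'|\,r^\alpha\big).$$

Lemma 2 gives $\zeta=O(t^{\beta\wedge1}r^\beta)$. If $\beta\le1$, then $\zeta+\zeta'=0$. If $\beta>1$, then $|\zeta+\zeta'|=|\bar\pi(x')-\bar\pi(x)|\,O(tr^\beta)=O(t^2r^\beta)$. This proves the bias bound.

Pseudo-outcomes in different tiles are independent. They have bounded variances, and each tile contains $\lesssim1$ of them whp. This proves the covariance bound. □

**Lemma 4.** *Let $\varrho(\frac12\wedge\frac\gamma d)\le b\le4$. Whp,*

$$\|\bar F_b-T\|_n\lesssim b,\qquad\|\operatorname{Cov}F_b\|_{\rm op}\lesssim n/M(b),\qquad\operatorname{rank}\operatorname{Cov}F_b\lesssim b^{-d/\gamma}.$$

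*Proof.* The hypothesis gives $m\ge 1$ and $m^{-1/2}\vee m^{-\gamma/d}\le b$. Also $\|\Pi_bT-T\|_n=O(b)$, and $\Pi_b$ has rank $O(b^{-d/\gamma})$. By Lemma 3, it suffices to exhibit one matrix $\Gamma$ with $\operatorname{bias}(\Gamma)\lesssim b$ and $\|\Gamma\|_{\rm op}^2\lesssim n/m$. This matrix may depend on $\mathbb P$.

*Classes.* Call a piece *heavy* if its mass is at least $m/n^2\asymp(r_0t_0)^d$. Give each point the smallest dyadic level $t\in[t_0,1)$ at which its piece is heavy, or the level $1$ if there is none. Let $G_{r,t}$ be the set of points of level $t$ in retained tiles of size $r$. Then

$$\mathbb P(G_{r,t})\lesssim\big(r_0t_0/(rt)\big)^d .\tag{8}$$

For $t=t_0$, this follows by counting tiles. For $t>t_0$, it follows by counting the $(t/2)$-pieces that are not heavy.

*Covering a class.* Fix $(r,t)$. Consider the level-$t$ pseudo-outcomes in tiles of size $r$, restricted to heavy pieces if $t<1$. Give them and the targets fresh marks, and place them in $\mathcal T(r)$. Both endpoints of a pair lie in the same cube of side $r$.

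In each node, take a spanner $S$ of the vectors $\psi(x_p,x'_p)=\frac12\{\phi(x_p)+\phi(x_p')\}$. Call $x$ covered if $\phi(x)\in3\mathcal K_S$. We claim that the uncovered part of $G_{r,t}$ has mass $\lesssim1/m$ in every node. For $t=1$, this is Lemma 1.

For $t<1$, the pieces are independent by Poisson sampling. A heavy piece $B$ has $n\mathbb P(B)\lesssim1$, so it supplies a pair with probability $\gtrsim n^2\mathbb P(B)^2\ge m\mathbb P(B)$. The endpoints are independent draws from $\mathbb P_B=\mathbb P(\cdot\mid B)$, and the pair is kept with conditional probability at least $\epsilon$. For a node with mark interval $I$, Lemma 1 gives

$$|I|\sum_B\mathbb P(B)\,\mathbb P_B^{\otimes2}(\psi\notin\mathcal K_S)\lesssim1/m,$$

where the sum is over these heavy pieces in the node's cube. Now take three independent draws from $\mathbb P_B$. The identity

$$\phi(X)=\psi(X,X')+\psi(X,X'')-\psi(X',X'')$$

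shows that $\mathbb P_B(\phi\notin3\mathcal K_S)\le3\,\mathbb P_B^{\otimes2}(\psi\notin\mathcal K_S)$. The claim follows.

*Weights.* Assign each target in $G_{r,t}$ to its deepest covering node. Its row of $\Gamma$ contains the coefficients of $\phi(x)$ in that node's spanner. All other rows are zero.

By the tiling principle, each node serves mass $\lesssim1/m$, hence $\lesssim n/m$ targets. The zero rows account for mass $\lesssim1/m$. The absolute row sums of $\Gamma$ are at most $3q$, and its absolute column sums are $\lesssim n/m$. Hence $\|\Gamma\|_{\rm op}^2\lesssim n/m$.

*Bias.* A target in $G_{r,t}$ served by a node of size $H$ has bias $O(H^\gamma+t^\kappa r^s)$. The mass served at size $H$ is $\lesssim1\wedge(H^{-d}/m)$. For $H>r$ this follows by counting nodes, and for $H=r$ it follows from (8). Therefore

$$\operatorname{bias}(\Gamma)^2\lesssim m^{-2\gamma/d}+m^{-1}+(r_0t_0)^d\sum_{r,t}t^{2\kappa-d}r^{2s-d}.$$

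If $s<d/2$, then $\kappa<d/2$ as well, and the last term is $\lesssim t_0^{2\kappa}r_0^{2s}=O(b^2)$. If $s\ge d/2$, then $m=n$ and $t_0=1$, and the last term is $\lesssim1/n$. □

### B. Proof of the Upper Bound in Theorem 1

Let $\sqrt\ell\vee\rho\le\delta\le4$ and $R=R_n(\delta)$. By Bernstein's inequality, $|\|D\|_n^2-\ell|\lesssim\delta/\sqrt n\le R$ whp. We show that $\hat\ell_\delta-\|D\|_n^2$ has conditional root mean square $\lesssim R$ whp.

■ **Mild regime.** Put $E=F_\rho-T$, $E'=F'_\rho-T$ and $E^0=U^0-T$. Expanding (5) gives

$$\hat\ell_\delta=\|D\|_n^2+2\langle D,E^0\rangle_n+\langle E+E',E^0\rangle_n-\langle E,E'\rangle_n .\tag{9}$$

Lemmas 2 and 3 give $\|\operatorname{Cov}E^0\|_{\rm op}\lesssim1$ and

$$\|\bar E^0\|_n^2\lesssim n^{-1}+\sum_rr^{2s-d}/n\lesssim\lambda^2 .$$

In this regime $M(\rho)=n$. By (7), the second term of (9) has root mean square $\lesssim\delta\lambda$. By Lemma 4 and (2), the last two terms have root mean square $\lesssim\rho^2+\rho^{-d/(2\gamma)}/n\lesssim\rho^2$.

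■ **Rough regime.** Lemma 4 gives $\|\bar\Delta_j\|_n\lesssim b_j$ and $\|\sum_j\bar\Delta_j-D\|_n\lesssim\lambda$, and likewise for the copies. Each term omitted from (6) has mean $\lesssim R$ in absolute value. The bias is therefore $\lesssim\delta\lambda+R$.

Consider a retained term with levels $a\ge b$, and put $b'=R/a$. Then $\lambda\le b'\le b$. By (7), its variance is

$$\lesssim\frac{a^2}{M(b')}+\frac{a^{-d/\gamma}}{M(a)M(b')}.$$

The first summand is at most $R^2$, because $M(b')\ge b'^{-2}$. The second is at most $R^2$ provided that

$$R^2a^{d/\gamma}M(a)M(b')\ge1 .\tag{10}$$

If $a$ and $b'$ lie on the same side of $n^{-s/d}$, then $M(a)M(b')=M(\sqrt R)^2$. Since $a\ge\sqrt R\ge\rho$, (10) follows from (2).

Otherwise, the left side of (10) equals $n^{2+s/\kappa}R^{2+d/\kappa}a^{d/\gamma-d/\kappa}$. This decreases in $a$, because $\gamma>s\ge\kappa$. At $a=\delta$ it equals $\{R/(\delta\xi(\delta))\}^{2+d/\kappa}\ge1$. So (10) holds in both cases. There are $O(\log^2n)$ terms, so the total variance is $\lesssim R^2$.

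■ **Unknown $\delta$.** By Chebyshev's inequality and a union bound, with probability at least $1-1/\log n$,

$$|\hat\ell_\delta-\ell|\le\Lambda R_n(\delta)\le3\Lambda\delta\rho$$

for all grid values $\delta\ge\delta_0:=\sqrt\ell\vee\rho$. If also $\delta\ge48\Lambda\rho$, this error is at most $\delta^2/16$. Continuing at such a $\delta$ implies $\delta/2\ge\delta_0$, and stopping implies $\ell\ge\delta^2/16$.

The final value thus satisfies $\delta_0\le\delta\lesssim\delta_0$. Since $\xi$ is nonincreasing, $R_n(\delta)\le(\delta/\delta_0)R_n(\delta_0)$. □

### C. Proof of Theorem 2

Put $r_1=n^{-\eta/(8d)}$ and $K=\lfloor n^{\eta/8}\wedge r_1^{-(2s-d)/8}\rfloor$. Run Step 1 independently $K$ times, with $n/K$ in place of $n$. Let $\tilde\mu_w$ and $\tilde a_w$ be the averaged estimates.

Call a target *good* if all $K$ runs place it in a tile of size at most $r_1$. Define $U^0$ by (3) with the averaged estimates on good targets, and set it to zero elsewhere. Let $\hat\ell^*$ be (5) with this $U^0$.

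The hypothesis says that $\sqrt{\ell/n}\ge n^{\eta/2}\rho^2$. In particular, $\|D\|_n^2\asymp\ell$ whp. Lemma 2 has the following consequences, with probability tending to one.

- The fraction of targets that are not good is $\lesssim K^2r_1^{-d}/n\le n^{3\eta/8-1}$.
- On good targets, $\tilde\mu_w$ and $\tilde a_w$ have conditional mean squared errors $O(\varepsilon)$, where $\varepsilon=K^{-1}+r_1^{2(\alpha\wedge\beta)}$.
- Their covariance matrices over the good targets have norm $\lesssim1$, because each tile contains $\lesssim K$ targets.
- Restricted to good targets, $\|(\bar a_w-a_w)(\bar\mu_w-\mu_w)\|_n^2\lesssim\sum_{r\le r_1}K^2r^{2s-d}/n$. This is smaller than $1/n$ by a power of $n$.

Let $U^*$ be (3) with the true nuisances, and let $I_w=1\{W=w\}$. On good targets, arm $w$ contributes to $U^0-U^*$, up to sign,

$$(1-I_wa_w)(\tilde\mu_w-\mu_w)+I_w(\tilde a_w-a_w)(Y-\mu_w)-I_w(\tilde a_w-a_w)(\tilde\mu_w-\mu_w).$$

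The first two terms are centered and uncorrelated across targets. Their inner products with $D$ have second moment $\lesssim\varepsilon\ell/n$. Write the last product as

$$(\tilde a_w-a_w)(\tilde\mu_w-\bar\mu_w)+(\tilde a_w-\bar a_w)(\bar\mu_w-\mu_w)+(\bar a_w-a_w)(\bar\mu_w-\mu_w).$$

By independence and the covariance bound, the first two parts again contribute second moment $\lesssim\varepsilon\ell/n$. The third contributes $o(\sqrt{\ell/n})$ by the Cauchy–Schwarz inequality. The targets that are not good contribute $\lesssim n^{3\eta/8-1}$. Hence $\langle D,U^0-U^*\rangle_n=o_{\mathbb P}(\sqrt{\ell/n})$.

Next, $\|\bar E^0\|_n^2\lesssim n^{3\eta/8-1}$. The vector $U^0$ is an average of $K^2$ vectors, one for each choice of runs for $\hat a$ and $\hat\mu$. In each of them, every entry is correlated with $\lesssim K$ others. Thus $\|\operatorname{Cov}E^0\|_{\rm op}\lesssim K$. By (7), the last two terms of (9) have root mean square $\lesssim n^{\eta/4}\rho^2$, which is negligible.

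What remains of (9) is $\ell$ plus the average of $\dot\ell$ over the targets. Since $n_0/n\to1$ and $\sigma^2=O(\ell)$, the expansion follows. Under the variance condition, $\sigma^2\asymp\ell$. Lindeberg's condition then holds, because $\dot\ell$ is bounded and $n\ell\to\infty$. □

### D. Proof of the Lower Bound in Theorem 1

Fix a small $\eta>0$ and put $J=\lceil3/\eta\rceil$. Hidden constants and powers of $\log n$ may now depend on $\eta$.

For each term of $R_n(\delta)$, we construct two priors on $\{\mathbb P\in\mathcal P:\ell\le\delta^2\}$ with two properties. Their data distributions are at total variation distance $o(1)$. With prior probability $1-o(1)$, their values of $\ell$ are separated by $n^{-C\eta}$ times that term, where $C$ does not depend on $\eta$. An estimator accurate to half this gap would distinguish the priors. Since $\eta$ is arbitrary, this proves the bound.

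All constructions have $Y\in\{\pm1\}$ and use $k\asymp n^{1+\eta}$ disjoint *cells*, each of mass $1/k$, at spatial scale $r\asymp k^{-1/d}$. Some cell receives more than $J$ observations with probability at most $n(n/k)^J=o(1)$. We may therefore give the statistician exactly $J$ independent draws from every cell.

#### D.1. Masking an effect

In this subsection $\alpha_0=\alpha_1$. A cell is a ball of radius $r/4$, and the concentric balls of radius $r$ are disjoint. Rescale one of the larger balls to the unit ball.

A *state* $\omega=(f,p,u)$ consists of a density $f\le2$ relative to the uniform law on the cell, and functions on the unit ball with $\|p\|_\beta,\|u\|_\alpha\le1$. On the cell, set

$$T=\widehat T+\theta,\qquad\pi=\tfrac12(1+cr^\beta p),\qquad\mu_w=cr^\alpha u+(w-\tfrac12)T .$$

For small $c$, smooth cutoffs extend $cr^\beta p$ and $cr^\alpha u$ from all cells within the Hölder constraints.

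Put $A_i=2W_i-1$, $\mathsf p_i=cr^\beta p(x_i)$ and $\mathsf u_i=cr^\alpha u(x_i)$. Relative to the uniform law, the $J$ draws have density $f^{\otimes J}\mathcal L_\theta$, where

$$\mathcal L_\theta(p,u)=\prod_{i=1}^J(1+A_i\mathsf p_i)\Big(1+Y_i\big\{\mathsf u_i+\tfrac12A_i(\widehat T(x_i)+\theta)\big\}\Big).$$

**Lemma 5.** *Let $n^{-O(1)}\le t\le n^{-\eta/d}$. There are a number $\varepsilon_0\in(0,1]$ with $\varepsilon_0\gtrsim1$, and a function $\chi(x_1,\dots,x_J)\in[0,1]$ with $\chi_f:=\int\chi f^{\otimes J}\lesssim t^d$ for all $f\le 2$, such that the following holds.*

*Take at most $2J+2$ triples $(\theta,\theta',v)$ with $|\theta|,|\theta'|\le\frac14$, $|\theta-\theta'|\le n^{-\eta}r^st^\kappa$ and $1\le v\le1+\varepsilon_0$. There are a common distribution $\varpi$ on states and, for each triple, a prior on states, under which draws with true shift $\theta$ have density*

$$\int f^{\otimes J}\Big[v\chi\,\mathcal L_\theta+\frac{1-v\chi_f}{1-\chi_f}(1-\chi)\,\mathcal L_{\theta'}\Big]\,d\varpi(\omega).\tag{11}$$

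For $v=1$, this says that the cell is *exposed* with probability $\chi$. Otherwise it displays the *apparent* shift $\theta'$.

*Proof.* **Costs.** For a function $G(x_1,\dots,x_J)$, let $\|G\|_*$ be the infimum of $\sum_l|c_l|$ over countable expansions $G=\sum_lc_l\prod_ig_{li}(x_i)$ with $|g_{li}|\le1$. This norm is submultiplicative. For fixed $\theta$, say that $\sum_lG_l\,\mathcal L_\theta(p_l,u_l)$ has *cost* at most $\sum_l\|G_l\|_*$, provided each $p_l$ and $u_l$ has norm at most one.

A mixed derivative of $\mathcal L_\theta$ at a state, in $j\le2J$ directions $h_i$ of norm at most one, has cost $O(1)$. Indeed, $\mathcal L_\theta(\tau_0(p,u)+\sum_i\tau_ih_i)$ is a polynomial in $\tau$ of degree at most $2J$. Its derivatives at $(1,0,\dots,0)$ are therefore fixed linear combinations of its values on a grid in $\{\sum_i|\tau_i|\le1\}$.

By multilinearity, we may also use directions $\sum_lG_l(x)h_l(\cdot)$ that depend on the configuration $x$. Such a direction multiplies the cost by at most its *weight*, $\sum_l\|G_l\|_*\|h_l\|$.

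**Well-separated configurations.** Take a smooth radial $\zeta\ge0$ supported in $\{\frac12\le|y|\le2\}$, with $\sum_{h\in2^{\mathbb Z}}\zeta(y/h)=1$ for $y\ne0$. Call a symmetric array $\mathbf h=(h_{il})_{i\ne l}$ of dyadic numbers in $(0,1]$ *good* if $\prod_{l\ne i}h_{il}\ge t$ for all $i$. There are $\lesssim1$ good arrays. Define

$$\zeta_{\mathbf h}=\prod_{i<l}\zeta\big((x_i-x_l)/h_{il}\big),\qquad\chi=1-\sum_{\mathbf h\text{ good}}\zeta_{\mathbf h}.$$

If $\chi>0$, then $\prod_{l\ne i}|x_i-x_l|\le2^Jt$ for some $i$. Given $x_i$, the variables $|x_i-x_l|^d$ are independent with bounded densities. Hence $\chi_f\lesssim t^d$.

For a fixed smooth compactly supported $F$ and $h\le1$, the Fourier coefficients $c_k$ of $F(\cdot/h)$ on a fixed large torus satisfy

$$\sum_k|c_k|(1+|k|)^\nu=O(h^{-\nu}),\qquad\nu\ge0.\tag{12}$$

Taking $\nu=0$ gives $\|\zeta_{\mathbf h}\|_*=O(1)$, and so $\|\chi\|_*\lesssim1$.

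**Moving one value at a time.** Fix a good array and $\nu\in\{\alpha,\beta\}$. Let $\varphi$ be smooth and supported in $\{|y|<\frac12\}$, with $\varphi(0)=1$. Let $F$ be smooth and compactly supported, with $F(y)=y/|y|^2$ on the support of $\zeta$. Define

$$\psi_{il}(y)=\begin{cases}\varphi\big((y-x_i)/h_{il}\big),&\nu\le1,\\[2pt] h_{il}^{-1}\,(y-x_l)^\top F\big((x_i-x_l)/h_{il}\big),&\nu>1.\end{cases}$$

By (12), $\psi_{il}$ has weight $O(h_{il}^{-(\nu\wedge1)})$ in the $\nu$-Hölder norm. Thus $\psi_i=\prod_{l\ne i}\psi_{il}$ has weight $O(t^{-(\nu\wedge1)})$.

Where $\zeta_{\mathbf h}>0$, we have $\psi_i(x_l)=1\{i=l\}$. On this set, $\partial/\partial\mathsf p_i$ is a directional derivative of weight $O(r^{-\beta}t^{-(\beta\wedge1)})$, and $\partial/\partial\mathsf u_i$ is one of weight $O(r^{-\alpha}t^{-(\alpha\wedge1)})$.

Direct differentiation of each factor gives

$$\mathcal L_{\theta'}=\prod_{i=1}^J\Big[1+\frac{\theta'-\theta}2\big\{(1-\mathsf p_i^2)\,\partial_{\mathsf p_i}\partial_{\mathsf u_i}+\mathsf p_i\,\partial_{\mathsf u_i}\big\}\Big]\mathcal L_\theta .$$

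Expand this product, multiply by $\zeta_{\mathbf h}$, and sum over good arrays. It follows that $(1-\chi)(\mathcal L_{\theta'}-\mathcal L_\theta)$ has cost $\lesssim|\theta-\theta'|r^{-s}t^{-\kappa}\le n^{-\eta}$.

Let $\Psi_\omega$ be the integrand of (11) minus $f^{\otimes J}\mathcal L_\theta$. Then $\Psi_\omega$ has cost $\lesssim n^{-\eta}+\varepsilon_0$. It is symmetric in the $J$ draws and integrates to zero.

**Constructing the priors.** Symmetrize the expansion of $\Psi_\omega$ and apply the polarization identity

$$\operatorname{Sym}(g_1\otimes\dots\otimes g_J)=\frac{(4J)^J}{2^JJ!}\sum_{\sigma\in\{\pm1\}^J}\Big(\prod_i\sigma_i\Big)\Big(1+\frac1{4J}\sum_i\sigma_ig_i\Big)^{\otimes J}.$$

Each function in the last bracket takes values in $[\frac34,\frac54]$, so it normalizes to a density bounded by $2$. We obtain a countable expansion over states,

$$\Psi_\omega=\sum_{\omega'}\mathsf S(\omega,\omega')\,f'^{\otimes J}\mathcal L_\theta(p',u'),\qquad\sum_{\omega'}|\mathsf S(\omega,\omega')|\lesssim n^{-\eta}+\varepsilon_0 .$$

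Integrating shows that every row of $\mathsf S$ sums to zero.

Let $\mathsf B$ be the sum of the kernels $|\mathsf S|$ over all triples. Choose $\varepsilon_0\gtrsim1$ small enough that the row sums of $\mathsf B$ are at most $\frac12$. Let $\varpi$ be proportional to $\sum_{j\ge0}\mathsf B^j(\omega_0,\cdot)$, where $\omega_0=(1,0,0)$. Then $\varpi$ is countably supported, and $|\varpi\mathsf S|\le\varpi\mathsf B\le\varpi$. For each triple, $\varpi+\varpi\mathsf S$ is therefore a probability distribution. Its mixture is (11). □

#### D.2. Blocks and signs

Divide the cube into $K=O(n)$ equal *blocks*. Each block has a smooth bump that equals one on its central half, where it holds $N=k/K$ cells. We may add to $\widehat T$ a small constant, and also multiples of the bumps of size at most $cK^{-\gamma/d}$, without leaving $\mathcal P$. Given the blocks' parameters, the cells have independent priors.

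For an accuracy $b$, put $b'=n^{-(3+4s/d)\eta}b$. We use one of two schemes.

- **Masked**, for $b\le n^{-s/d}$ and $\alpha_0=\alpha_1$. Put $m=M(b)$ and $t^d=n^{-3\eta}m/n$. Then $b'\le n^{-\eta}r^st^\kappa$, so Lemma 5 masks shifts of size $b'$.
- **Unmasked.** Put $m=n$ and $\pi=\frac12$, and make $X$ uniform on the cells. Set the smoother outcome regression to zero and the other to $\pm T$. All cells count as exposed.

In constructions (i)–(iii) below, we mask only if the regime is rough and $M(b)<n$, and we take $v=1$. The number $N'$ of exposed cells in a block is a sum of independent indicators, with $\mathbb EN'=O(n^\eta m/K)$.

Reveal the latent states in (11), the features, the treatments and the exposure indicators. Their joint law is the same under both hypotheses. Given them, the outcomes in a block are independent signs with means $u_i+\sigma h_i$. Here $|u_i|,|h_i|\le\frac14$, and $\sigma$ is the sign attached to the block.

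Let $Q_h$ be their law when $\sigma$ is uniform. The squared Hellinger distance satisfies

$$H^2(Q_h,Q_{h'})=O\big((|h|^2+|h'|^2)\,|h-h'|^2\big).\tag{13}$$

To see this, note that for fixed $\sigma$ the squared distance is $O(|h-h'|^2)$. By convexity, this settles the case $|h|\vee|h'|>1$.

Otherwise, put $z_i=Y_i/(1+Y_iu_i)$. Under $Q_0$, these are independent and centered, with variances at most $2$. The likelihood ratio $\mathbb E_\sigma\prod_i(1+\sigma h_iz_i)$ is at least $\prod_i(1-h_i^2z_i^2)^{1/2}$, which is bounded below. It has no terms of odd degree. By orthogonality,

$$H^2=O\Big(\sum_{j\ge2}\frac{2^j}{j!}\,|h^{\otimes j}-h'^{\otimes j}|^2\Big),$$

which gives (13).

#### D.3. Five constructions

Below, $a=c\delta$ unless stated otherwise. Since $b\le\rho\le\delta$, every construction has $\ell\le\delta^2$.

**(i) A constant shift.** Take $K=1$. Take $b=n^{-1/2}$ in the mild regime and $b=\varrho(\frac12)$ in the rough regime, so that $mb^2=1$. Compare true shifts $a$ and $a+b'$, both with apparent shift $a$. The squared Hellinger distance is $O(n^\eta mb'^2)=o(1)$. The gap in $\ell$ is at least $2ab'$.

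**(ii) The resolution limit, for $\gamma\ge d/4$.** Take $b=\rho$ and $K\asymp\rho^{-d/\gamma}$. Then $m^2b^4\asymp K=O(m)$. Compare true shifts $0$ and $\sigma_jb'$, both with apparent shift $0$, where the $\sigma_j$ are independent uniform signs. By (13), the squared Hellinger distance is

$$O(Kb'^4\,\mathbb EN'^2)=O\big(b'^4(n^\eta m+n^{2\eta}m^2/K)\big)=o(1).$$

The gap is $b'^2$.

**(iii) The cross term, in the rough regime.** Take $b=\xi(\delta)$ and $K\asymp\delta^{-d/\gamma}$. Compare true shifts $\sigma_ja$ and $\sigma_j(a+b')$, both with apparent shift $\sigma_ja$. By (13), the squared Hellinger distance is

$$O(KNa^2b'^2\,\mathbb EN')=O\big(n^{2\eta}(b'/b)^2\cdot n\delta^{2+d/\gamma}b^2M(b)\big).$$

The definition of $\xi$ gives $n\delta^{2+d/\gamma}b^2M(b)\le1$, so this is $o(1)$. The gap is at least $2ab'$.

**(iv) Unknown exposure rates, for $\gamma>\alpha$.** Take $b=\varrho(\gamma/d)\wedge n^{-s/d}$ and use the masked scheme, with $K\asymp M(b)=n\wedge b^{-d/\gamma}$. We match moments, as Zeng et al. (2024) do for discrete confounders.

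Lagrange extrapolation to zero from $J+1$ equally spaced points of $[1,1+\varepsilon_0]$ gives a signed measure $\nu$ of total variation one with

$$\int v^j\,d\nu=0\quad(1\le j\le J),\qquad\int d\nu\gtrsim1 .$$

In each block, draw $v$ from $|\nu|$. Set $\sigma=\operatorname{sign}\nu(v)$ under the first prior and $\sigma=-\operatorname{sign}\nu(v)$ under the second. Use the triple $(a+\sigma b',a,v)$ in all cells of the block.

By (11), cell $i$ has density $Q_i+v\Delta_{i,\sigma}$. Here $Q_i$ is a probability density that does not depend on $(v,\sigma)$, and $\Delta_{i,\sigma}$ does not depend on $v$. Moreover, $N\|\Delta_{i,\sigma}\|_1\lesssim Nt^d\asymp n^{-2\eta}$. The two block mixtures differ by

$$\int\Big[\bigotimes_i(Q_i+v\Delta_{i,+})-\bigotimes_i(Q_i+v\Delta_{i,-})\Big]d\nu(v).$$

The terms of degree zero in $v$ cancel, and those of degrees $1,\dots,J$ integrate to zero. The rest have $L^1$ norm $O(n^{-\eta J})$. Summed over blocks, this is $o(1)$.

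Finally, $\ell=a^2+b'^2+2ab'K^{-1}\sum_j\sigma_j$. The signs have mean $\pm\int d\nu$, and $K$ grows polynomially. The gap is therefore $\gtrsim ab'$ with probability $1-o(1)$.

**(v) Unknown cell weights.** Let each cell consist of two atoms, with all atoms separated by a constant multiple of $r$. Put $h=cr^\beta$ and $\varepsilon=cr^\gamma$, so that $\varepsilon\le c\delta$ for large $n$. Set the smoother outcome regression to zero and the other to $\pm T$. A cell has parameters $v\in[1,2]$ and $z\in\{0,\pm1\}$.

- The first atom has conditional mass $v(1+hz)/8$ and effect $\widehat T+a+\varepsilon z$. There, the arm whose regression is $\pm T$ has probability $1/\{2(1+hz)\}$.
- The second atom has effect $\widehat T+a$ and propensity $\frac12$.

Smooth bumps extend these values within $\mathcal P$. The law of one draw has the form $Q+v\Delta_0+vz\Delta_1$.

Choose a finitely supported signed measure $\nu$ on $[1,2]$, of total variation one, with $\int v\,d\nu>0$ and $\int v^jd\nu=0$ for $2\le j\le J$. Draw $v$ from $|\nu|$. Under the first prior, $z$ is a uniform sign if $\nu(v)>0$ and is zero otherwise. The second prior reverses the two cases.

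The mixtures of $J$ draws coincide, because

$$\mathbb E_{z=\pm1}(Q+v\Delta_0+vz\Delta_1)^{\otimes J}-(Q+v\Delta_0)^{\otimes J}$$

contains only the powers $v^2,\dots,v^J$.

The prior means of $\ell$ differ by $\frac18(2ah\varepsilon+\varepsilon^2)\int v\,d\nu$. The prior standard deviations are $O((a\varepsilon+\varepsilon^2)/\sqrt k)$. Taking $a=0$ gives a gap of order $r^{2\gamma}$. If $\gamma=\alpha$ and $s<d/2$, then $h\sqrt k\to\infty$, and $a=c\delta$ gives a gap of order at least $\delta r^s$.

■ **Conclusion.** The table lists the construction that gives each term of $R_n(\delta)$.

| Term | Mild regime | Rough regime |
|---|---|---|
| $\delta\lambda$ | (i) if $s\ge d/2$; otherwise (iv) for $\gamma>\alpha$ and (v) for $\gamma=\alpha$ | (i) if $\gamma\ge d/2$; otherwise (iv) |
| $\rho^2$ | (ii) if $\gamma\ge d/4$; otherwise (v) | (ii) if $\gamma\ge d/4$; otherwise $\rho=\lambda$, so $\rho^2\le\delta\lambda$ |
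| $\delta\xi(\delta)$ | absent | (iii) |

This proves the lower bound. □
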